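# Exact Minimax Rates for Multiple Response Regression with Known Groups of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple response regression is often applied to samples that fall into known groups, each with its own regression coefficient matrix and conditional inverse covariance matrix. Lee, Du, Sun, Hayes and Liu proved consistency and sparsity of a joint estimator when the group size $n$ tends to infinity and the numbers of groups, predictors and responses, $G$, $p$ and $m$, are fixed. For models of bounded sparsity, we establish both properties for arbitrary $G,p,m$ and $n\ge2$. We also determine, up to constants, the weakest signal whose support can be recovered. Let $s$ be the sparsity, $\eta=\log(p+m)/G\le1$ and $\alpha=(s+1-n)_+$. The critical mean squared signal is $n^{-1}\eta^{1/(2+\alpha)}$ for general designs and $n^{-1}\{\eta\log^{\alpha}(e+1/\eta)\}^{1/2}$ for Gaussian designs. A forward selection method attains these rates and adapts to $s$. Matching lower bounds show that neither exponent can be improved.

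**Keywords**

Covariance estimation; Incidental parameters; Minimax rate; Multiple response; Regression; Sparsity

## 1 Introduction

A multiple response regression model has two parameters of interest. The coefficient matrix describes how the predictors act on the responses, and the conditional inverse covariance matrix describes the dependence that remains. Rothman et al. [1] estimated them together for homogeneous data. Lee et al. [2] considered data from several known groups and coupled the groups through the hierarchical penalty of Zhou and Zhu [3]. Their main result, Theorem 3 of [2], gives a $\sqrt n$-consistent sparse local minimizer when $n\to\infty$ with all dimensions fixed. They left growing dimensions as an open problem. Their sparsity argument concerns entries that vanish in every group, and this penalty need not remove the other zeros [3].

High dimensional results are available when every group is large. Guo et al. [4] analyzed the hierarchical penalty for graphs without predictors. Majumdar and Michailidis [5] treated the model of [2] when $n\gtrsim\log(pm)$. Liu et al. [6] found optimal signal conditions for double sparse regression under a restricted isometry condition. Ren et al. [7] obtained an optimal test for an edge shared by $G$ graphs of degree $d$, calibrated under $n\gg d^2(G+\log m)^2$. Tran et al. [8] recovered a common graph from groups of size $n>3d$.

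Smaller groups have been handled under additional structure. Ramesh et al. [9] assumed a known isotropic Gaussian design. Wang and Honorio [10] and Zhang et al. [11] assumed that the group parameters are random perturbations of one common parameter. These results do not give the optimal rate when the coefficients, the error covariances and the design distributions all vary freely across groups.

In this paper, we determine that rate for bounded sparsity $s$. If $n>s$, the critical mean squared signal is $n^{-1}\max(\eta,\sqrt\eta)$, where $\eta=\log(p+m)/G$. No relation among $n,G,p,m$ is required. If $2\le n\le s$, the number of groups that is necessary and sufficient for small coefficients of size $\kappa$ has order

$$\kappa^{-4-2(s+1-n)}\log(p+m)\qquad\text{or}\qquad\kappa^{-4}\{\log(1/\kappa)\}^{s+1-n}\log(p+m),$$

for general and Gaussian designs respectively. Each observation short of $s+1$ therefore costs a factor $\kappa^{-2}$ in the first case and a factor $\log(1/\kappa)$ in the second. Our estimator differs from the penalized likelihood estimator of [2]. In their setting it satisfies all the conclusions of their theorem, including sparsity at zeros that are unique to a group.

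Section 2 introduces the method, and Section 3 states the upper and lower bounds. Section 4 summarizes the computation. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

Consider $G$ independent groups of size $n\ge2$, with

$$\mathbf Y^{(g)}=\mathbf X^{(g)}\mathbf B^{(g)}+\mathbf e^{(g)},\qquad g=1,\dots,G.$$

Here $\mathbf X^{(g)}$ is $n\times p$, $\mathbf B^{(g)}=(\beta^{(g)}_{jk})$ is $p\times m$, and $p+m\ge2$. The rows of $\mathbf e^{(g)}$ are i.i.d. $N(0,\boldsymbol\Sigma^{(g)})$ and independent of $\mathbf X^{(g)}$. Put $\mathbf C^{(g)}=(\boldsymbol\Sigma^{(g)})^{-1}=(c_{jk}^{(g)})$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. The *strength* of $\beta_{jk}=(\beta_{jk}^{(1)},\dots,\beta_{jk}^{(G)})$ is $\|\beta_{jk}\|^2=G^{-1}\sum_g(\beta_{jk}^{(g)})^2$, and similarly for other parameters. The *common support* consists of the entries with positive strength.

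### 2.1 Nodewise Regressions

As in Meinshausen and Bühlmann [12], we treat one response at a time. Each response $k$ gives two regressions of the form

$$y=\sum_{j\in\mathcal N}\theta_jz_j+\sigma e,\qquad e\sim N(0,I_n),\tag{1}$$

where the group index is suppressed, $e$ is independent of all candidate columns $z_j$, and $\mathcal N=\{j:\|\theta_j\|>0\}$.

In the first regression, the candidates are the predictors and $\theta_j=\beta_{jk}$. In the second, they are the predictors and the other responses. Then response $j$ has coefficient $-c_{jk}/c_{kk}$, predictor $j$ has coefficient $(\mathbf{BC})_{jk}/c_{kk}$, and $\sigma^2=1/c_{kk}$. Denote the two supports by $\mathcal N_k$ and $\mathcal N_k'$.

Fix an integer $d\ge1$ and a constant $K>1$, and put $q=4d^2$. We assume the following.

**(A1)** $|\mathcal N_k|\le d$ and $|\mathcal N_k'|\le d$ for every $k$.

**(A2)** $|\beta_{jk}^{(g)}|\le K$, and the principal submatrices of $\boldsymbol\Sigma^{(g)}$ of order at most $q$ have eigenvalues in $[1/K,K]$.

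If each response depends on at most $d_1$ predictors and the common graph has degree at most $d_2$, then (A1) holds with $d=d_2+d_1(d_2+1)$.

We consider two classes of designs. In both, the law of $\mathbf X^{(g)}$ is unknown and may change with $g$.

**(D) General designs.** Let $X_J$ consist of any $q$ or fewer columns of $\mathbf X^{(g)}$. If $n>q$, the eigenvalues of $X_J^TX_J/n$ lie in $[1/K,K]$ with probability at least $1-e^{-n/K}$. If $n\le q$, the matrix $X_J$ has a density $f$ with $K^{-1}1\{|x|\le1\}\le f(x)\le Ke^{-|x|^2/K}$.

**(N) Gaussian designs.** The rows of $\mathbf X^{(g)}$ are i.i.d. $N(0,A^{(g)})$. The principal submatrices of $A^{(g)}$ of order at most $q$ have eigenvalues in $[1/K,K]$.

Class (D) allows dependent rows, and it includes fixed designs when $n>q$.

### 2.2 Group Statistics

Choose $L\ge\log(p+m)$ and put $\eta=L/G$, $\ell=\log(e+1/\eta)$ and $\alpha_s=(s+1-n)_+$. Define

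$$\delta_s^2=\begin{cases}n^{-1}\max\{\eta,\ \eta^{1/(2+\alpha_s)}\}&\text{under (D)},\\[2pt] n^{-1}\max\{\eta,\ (\eta\,\ell^{\alpha_s})^{1/2}\}&\text{under (N)}.\end{cases}\tag{2}$$

This quantity is nondecreasing in $s$. For $u,v\in\mathbb R^\nu$, let

$$\psi(u,v)=\frac{\langle u,v\rangle^2}{|u|^2|v|^2}-\frac1\nu.$$

Let $T$ be a set of $t<d$ selected candidates, $R$ a disjoint set of provisional candidates, and $l\notin T\cup R$. Write $Z_T$ and $Z_R$ for the corresponding columns. We measure the effect of $l$ in group $g$ by a statistic $V_g(l,T,R)$.

If $n>q$, let the columns of $U$ be an orthonormal basis of the orthogonal complement of the columns of $(Z_T,Z_R)$. Set $V_g=\psi(U^Ty,U^Tz_l)$.

If $n\le q$, this complement may be too small, so we give weight to groups in which it almost has dimension two. Let $Z_0$ consist of the last $n-2$ rows of $Z_T$. Almost surely its row space has codimension $\alpha=\alpha_{t+1}$. For $i=1,2$, write the projection of row $i$ of $Z_T$ on this space as $a_i^TZ_0$, with $a_i$ of minimal norm. Let $\xi\in\mathbb R^{2\alpha}$ contain the coordinates of the two residuals in an orthonormal basis of the complement, determined by $Z_0$.

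Let $U_0$ have columns $(1,0,-a_1^T)^T$ and $(0,1,-a_2^T)^T$, and put $U=U_0(U_0^TU_0)^{-1/2}$. Since $U_0^TU_0\succeq I$, we have $|U^TZ_T|\le|\xi|$. Set

$$V_g=\omega(\xi)\;b^{-2|R|}1\{|U^TZ_R|\le b\}\;\psi(U^Ty,U^Tz_l),\tag{3}$$

where

$$\omega(\xi)=\begin{cases}h^{-2\alpha}1\{|\xi|\le h\},\quad h^2=\tfrac1{16}\min(1,\eta)^{1/(2+\alpha)},&\text{under (D)},\\[2pt] \prod_{i=1}^{2\alpha}\dfrac{\sin(\xi_i/h)}{\pi\xi_i},\quad h^{-2}=C_0\ell,&\text{under (N)}.\end{cases}$$

If $\alpha=0$, then $\omega=1$. The constants $b\le1/4$ and $C_0$ depend only on $(d,K)$.

Nearly degenerate regressors are used in a related way in panel data analysis [13, 14]. The sinc kernel is a known tool for Gaussian mixture densities; see Kim [15].

### 2.3 Model Selection and Estimation

Let $\bar V=G^{-1}\sum_gV_g$. The score of candidate $l$ is

$$\operatorname{sc}(l\mid T)=\min_{R_1}\max_{R_2}\bar V(l,T,R_1\cup R_2),\tag{4}$$

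where $R_1$ and $R_2$ range over sets of at most $d-t$ candidates outside $T\cup\{l\}$. Checking one conditioning set against a second is an idea from Bresler et al. [16] and Misra et al. [17].

Start from $T=\emptyset$. While $t=|T|<d$, add a candidate of largest score if this score exceeds $\lambda\delta_{t+1}^2$, and stop otherwise. Here $\lambda$ is a tuning parameter. Call the final set $\hat T$. Only the selected variables receive the fine bandwidth $h$, while the provisional ones receive the constant bandwidth $b$. This is how the method attains the exponent $\alpha_s$.

Next, regress $y$ on $Z_{\hat T}$ by least squares within each group, and set the other coefficients to zero. Truncate the coefficients to $[-K,K]$ and $\hat\sigma^2=\mathrm{RSS}/n$ to $[1/K,K]$. The first regressions give $\hat{\mathbf B}^{(g)}$. The second regressions give columns with diagonal entry $1/\hat\sigma^2$ and off-diagonal entries $-\hat\theta_j/\hat\sigma^2$. The average of this matrix and its transpose is $\hat{\mathbf C}^{(g)}$. An edge is selected if either endpoint selects the other.

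## 3 Asymptotic Properties

Our bounds hold in finite samples, so any of $n,G,p,m$ may diverge.

**Theorem 1.** Suppose that (A1), (A2) and either (D) or (N) hold. There are constants $b,C_0,C_1,C_2$, depending only on $(d,K)$, such that for every $\lambda\ge C_1$ the following hold simultaneously with probability at least $1-e^{-L}$.

1. (Consistency)
$$\max_{j,k}\|\hat\beta_{jk}-\beta_{jk}\|^2+\max_{j,k}\|\hat c_{jk}-c_{jk}\|^2\le\frac{C_2\lambda}{n}\Big(1+\frac LG\Big).$$

2. (Sparsity of $\{\hat{\mathbf B}^{(g)}\}$) If $\beta_{jk}=0$, then this entry is not selected and $\hat\beta_{jk}=0$. It is selected if $\|\beta_{jk}\|^2\ge C_2\lambda\delta_s^2$, where $s=|\mathcal N_k|$.

3. (Sparsity of $\{\hat{\mathbf C}^{(g)}\}$) If $c_{jk}=0$, then this edge is not selected and $\hat c_{jk}=0$. An edge with $j\ne k$ is selected if $\|c_{jk}\|^2\ge C_2\lambda\delta_s^2$, where $s=|\mathcal N_k'|$.

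The rates depend on the actual sparsity of each regression. The upper bound $d$ affects only the constants.

To identify structures unique to a group, repeat the selection on each group alone, with $L+\log G$ in place of $L$. Then set to zero the coefficients and edges of that group that were not selected. We call the result the *pruned estimator*.

**Corollary 1.**

1. Under the conditions of Theorem 1, with probability at least $1-2e^{-L}$, the pruned estimator vanishes at every zero entry of every $\mathbf B^{(g)}$ and $\mathbf C^{(g)}$. It satisfies the consistency bound with an additional term of order $\lambda(L+\log G)/n$.

2. Let $p,m,G$ and the parameters be fixed. Suppose that the designs are fixed and that $\mathbf X^{(g)T}\mathbf X^{(g)}/n$ has a positive definite limit for each $g$. Take $d=p+m$ and $L=\lambda=\log n$, and omit the truncation. Then the pruned estimator is $\sqrt n$-consistent, and it recovers the support of every $\mathbf B^{(g)}$ and $\mathbf C^{(g)}$ with probability tending to one.

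Part 2 gives the conclusions of Theorem 3 of [2] under the model assumptions made there.

The next two theorems show that (2) is optimal. Let $\mathcal M(s,\kappa^2)$ be the set of models that satisfy (A2), have $|\mathcal N_k|,|\mathcal N_k'|\le s$ for all $k$, and have strength at least $\kappa^2$ at every nonzero $\beta_{jk}$ and every nonzero off-diagonal $c_{jk}$. In both theorems $1\le s\le d$, $n\ge2$ and $K\ge K_0$, where $K_0$ and $c_*>0$ depend only on $d$.

**Theorem 2.** Let $p\ge s$ and $L=\log(p+m)$, and let $\delta_s$ be the rate for (D). Every estimator of the common support of $\{\mathbf B^{(g)}\}$ is wrong with probability at least $1/8$ at some model in $\mathcal M(s,c_*\min(1,\delta_s^2))$ that satisfies (D).

**Theorem 3.** Let $\delta_s$ be the rate for (N).

1. (Support of $\{\mathbf B^{(g)}\}$) Theorem 2 holds with (N) in place of (D).

2. (Support of $\{\mathbf C^{(g)}\}$) If $m\ge s+1$ and $L=\log m$, the same conclusion holds for the common support of $\{\mathbf C^{(g)}\}$, even if all $\mathbf B^{(g)}$ are known to vanish.

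Thus, in either design class and whenever $p\ge s$ and $\delta_s\le1$, the minimal strength for exact recovery of both common supports has order $\delta_s^2$.

## 4 Computational Algorithm

The following steps are applied to each of the $2m$ regressions.

**Algorithm for the Forward Selection Method**

Step 1 (Initial value). Set $T=\emptyset$.

Step 2 (Updating rule). Compute the scores (4). Add a maximizer to $T$ if its score exceeds $\lambda\delta^2_{|T|+1}$.

Step 3 (Iteration). Repeat Step 2 until no candidate is added or $|T|=d$.

Step 4 (Refitting). Compute the truncated least squares estimates in each group.

For fixed $d$, this requires $O\{G(p+m)^{2d+2}\}$ evaluations of a group statistic, so the running time is polynomial. The guarantees apply to the output of the algorithm itself.

## 5 Discussion

We have determined the signal strength needed for joint support recovery at every group size $n\ge2$. The two design classes have the same rate when $n>s$. For smaller groups their rates separate, with a polynomial loss for general designs and a logarithmic loss for Gaussian designs.

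The sparsity bound $d$ and the constant $K$ are treated as fixed, and the tuning uses them. Our results therefore do not replace those that allow growing sparsity in large groups. The exhaustive search in (4) is practical only for small $d$, and $\hat{\mathbf C}^{(g)}$ need not be positive definite.

Two questions remain open for general designs with $n\le s$. The least favorable designs in Theorem 2 may have dependent rows, and we do not know the rate for i.i.d. non-Gaussian rows. The graph alone may also be easier to recover than the graph and the coefficients together.

## A Proof

The positive constants $c,C$ may change from line to line. They depend only on $(d,K)$, and only on $d$ in the lower bounds. Dependence on $b$ is shown by a subscript.

We use elementary properties of sub-Gaussian and sub-exponential variables [18, Chapter 2]. We also use Bernstein's inequality in the following form. The average of $G$ independent variables, each bounded by $M$ and with second moment at most $v$, is within $\sqrt{2vz/G}+2Mz/G$ of its mean with probability at least $1-2e^{-z}$.

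### A.1 Proof of Theorem 1

By (A1) and (A2), every regression (1) has $\sigma^2\in[1/K,K]$ and $|\theta|\le C$. Also $|c_{jk}/c_{kk}|\le K$, because up to sign these are the coefficients in the regression of one error on at most $d$ others.

**Lemma 1.** Let $Z$ consist of at most $2d+2$ columns of $(\mathbf X^{(g)},\mathbf Y^{(g)})$.

(a) If $n>q$, the eigenvalues of $Z^TZ/n$ lie in $[c,C]$ with probability at least $1-e^{-cn}$.

(b) If $n\le q$ and (D) holds, then $Z$ has a density between $c1\{|z|\le1/2\}$ and $Ce^{-|z|^2/C}$.

(c) Under (N), the rows of $Z$ are i.i.d. centered Gaussian, with covariance eigenvalues in $[c,C]$.

*Proof.* Let $J$ contain the predictors in $Z$ and those that enter the means of the responses in $Z$. Then $|J|\le(2d+2)d\le q$. The linear map from $X_J$ and the relevant errors to $X_J$ and these responses is bounded and has a bounded inverse. Taking marginals gives (b) and (c).

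For (a), the matrix $X_J^TX_J/n$ has eigenvalues in $[c,C]$ with probability at least $1-e^{-cn}$. This is assumed under (D) and is the usual Wishart bound under (N). Condition on such a design. The squared distance of a response column from the span of the other columns of $Z$ stochastically dominates $\chi^2_{n-2d-1}/K$. So, with conditional probability at least $1-e^{-n}$, all these distances exceed $c\sqrt n$ and all columns have norm at most $C\sqrt n$.

Split a vector $w$ into its predictor part $w_X$ and response part $w_Y$. We obtain $|Zw|\ge c\sqrt n|w_Y|$ and $|Zw|\ge c\sqrt n|w_X|-C\sqrt n|w_Y|$. Together these give (a). ∎

**Lemma 2.** Let $u\sim N(\mu,I_\nu)$ with $\nu\ge2$, and let $v$ be a unit vector. Then

$$E\psi(u,v)=\Big(\langle\mu,v\rangle^2-\frac{|\mu|^2}\nu\Big)\phi,\qquad\text{where}\quad\frac1{\nu+4+|\mu|^2}\le\phi\le\frac1{\nu+2}.$$

*Proof.* The quadratic form $H(u)=\langle u,v\rangle^2-|u|^2/\nu$ has trace zero. Completing the square gives

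$$E\{H(u)e^{-z|u|^2}\}=H(\mu)(1+2z)^{-\nu/2-2}e^{-z|\mu|^2/(1+2z)}.$$

Integrate over $z>0$. The factor multiplying $H(\mu)$ lies between $e^{-z(\nu+4+|\mu|^2)}$ and $(1+2z)^{-\nu/2-2}$. ∎

Put $\gamma_g(T)=\sum_{j\in\mathcal N\setminus T}(\theta_j^{(g)})^2$ and $\gamma(T)=G^{-1}\sum_g\gamma_g(T)$. In Section A.1.2 we show that, with probability at least $1-e^{-L}/2$, all $2m$ regressions satisfy

$$\hat T\subseteq\mathcal N,\qquad\gamma(\hat T)\le C\lambda\delta^2_{|\mathcal N|}.\tag{5}$$

#### A.1.1 Consistency

If $n\le q$, the bound follows from the truncation. Let $n>q$, fix $T\subseteq\mathcal N$, and let $P_T$ be the projection on the columns of $Z_T$. Let $\mathcal E$ be the event of Lemma 1(a) for $Z_{\mathcal N}$. On $\mathcal E$, the least squares fit on $Z_T$ satisfies

$$|\hat\theta-\theta|+|\hat\sigma-\sigma|\le C\sqrt{\gamma_g(T)}+Cn^{-1/2}\big(|P_Te|+\big||e|-\sqrt n\big|\big).$$

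Off $\mathcal E$, the truncated estimates have bounded error. Hence the squared error in group $g$ of each quantity used in $\hat{\mathbf B}^{(g)}$ or $\hat{\mathbf C}^{(g)}$ is at most $C\gamma_g(T)+CD_g/n$, where

$$D_g=|P_Te|^2+(|e|-\sqrt n)^2+n1_{\mathcal E^c}.$$

The $D_g$ are independent and $Ee^{cD_g}\le C$. Apply Markov's inequality and a union bound over the at most $2m2^d$ choices of regression and $T$. With probability at least $1-e^{-L}/2$, we get $G^{-1}\sum_gD_g\le C(1+\eta)$ for all of them. Part 1 now follows from (5) and $\delta_d^2\le C(1+\eta)/n$.

#### A.1.2 Sparsity

Parts 2 and 3 follow directly from (5), so it remains to prove (5).

Call a triple $(l,T,R)$ that can occur in (4) *complete* if $T\subseteq\mathcal N\subseteq T\cup R\cup\{l\}$. There are at most $e^{CL}$ complete triples over all regressions. We claim that, with probability at least $1-e^{-L}/2$, they all satisfy

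$$\bar V\ge c_0\|\theta_l\|^2-\varepsilon\gamma(T)-\tau,\qquad\text{and}\qquad\bar V\le\varepsilon\gamma(T)+\tau\ \text{ if }l\notin\mathcal N.\tag{6}$$

Here $c_0>0$ is a constant, $\varepsilon=c_0/(4d)$ and $\tau=C\delta_{t+1}^2$ with $t=|T|$.

*Proof that (6) implies (5).* Suppose that the current set $T$ is contained in $\mathcal N$, and write $\gamma=\gamma(T)$. For $l\notin\mathcal N$, the choice $R_1=\mathcal N\setminus T$ gives $\operatorname{sc}(l\mid T)\le\varepsilon\gamma+\tau$. If $\gamma>0$, some $l\in\mathcal N\setminus T$ has $\|\theta_l\|^2\ge\gamma/d$. For this $l$, the choice $R_2=\mathcal N\setminus(T\cup\{l\})$ gives $\operatorname{sc}(l\mid T)\ge3\varepsilon\gamma-\tau$.

A maximizer can therefore lie outside $\mathcal N$ only if $\varepsilon\gamma\le\tau$. Its score is then at most $2\tau$, so it is rejected when $C_1$ is large. By induction, $\hat T\subseteq\mathcal N$. If the algorithm stops with $\gamma>0$, then $t+1\le|\mathcal N|$ and $3\varepsilon\gamma-\tau\le\lambda\delta_{t+1}^2$. This proves (5).

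We now verify (6) in three cases.

*Case 1: $n>q$.* Put $\nu=n-|T\cup R|\ge n/2$, and condition on the candidates. By completeness, $V_g=r^2-1/\nu$, where $r$ is distributed as the cosine of the angle between a unit vector $v$ and a $N(\mu v,I_\nu)$ vector, with $\mu=\theta_l|U^Tz_l|/\sigma$. Put $\rho=\mu/\sqrt{\nu+\mu^2}$. Splitting the noise along and across $v$ gives

$$|r-\rho|\le2\nu^{-1/2}\big|(e_\parallel,\ |e_\perp|-\sqrt\nu)\big|.$$

Thus $\sqrt\nu(r-\rho)$ has bounded sub-Gaussian norm. Write $r^2=\rho^2+2\rho(r-\rho)+(r-\rho)^2$ and apply the Cauchy–Schwarz inequality. For $0\le a\le a_0$, with $a_0$ a small constant, we get conditionally

$$\log Ee^{\pm a\nu(V_g-EV_g)}\le Ca^2(1+\nu\rho^2).$$

Lemma 2 gives $EV_g\ge\rho^2/6$, and $EV_g=0$ if $\theta_l=0$. After decreasing $a_0$, the conditional value of $\log Ee^{-a\nu V_g}$ is at most $Ca^2-a\nu\rho^2/12$.

By Lemma 1(a), $\rho^2\ge c\theta_l^2$ outside an event of probability $p_0\le e^{-cn}$. The function $z\mapsto\log\{p_0+(1-p_0)e^{-z}\}$ is convex, vanishes at zero, and is at most $-cn$ at $z=Cn$. So it is at most $-cz$ on $[0,Cn]$. Unconditionally, therefore,

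$$\log Ee^{-a\nu V_g}\le Ca^2-ca\nu(\theta_l^{(g)})^2,\qquad\log Ee^{a\nu V_g}\le Ca^2\ \text{ if }l\notin\mathcal N.$$

Chernoff's bound with $a=\min(a_0,\sqrt\eta)$ and a union bound give (6) with $\tau=C\max(\eta,\sqrt\eta)/n$.

*Case 2: $n\le q$ under (D).* Put $v=U^Tz_l$ and $\Delta=U^TZ_T\theta_T+U^TZ_R\theta_R$. Given the candidates, $U^Ty\sim N(\mu,\sigma^2I_2)$ with $\mu=\theta_lv+\Delta$. We have

$$\langle\mu,v/|v|\rangle^2-|\mu|^2/2\ge\theta_l^2|v|^2/4-|\Delta|^2/2.$$

If $\theta_l=0$, the left side is at most $|\Delta|^2/2$. Where the weight multiplying $\psi$ in (3) is nonzero, $|\Delta|^2\le C\{h^2+b^2\gamma_g(T)\}$. On that set, Lemma 2 gives

$$E(\psi\mid\text{candidates})\ge c\theta_l^2\,1\{1/8\le|v|\le1/4\}-C\{h^2+b^2\gamma_g(T)\},$$

and it gives the upper bound $C\{h^2+b^2\gamma_g(T)\}$ if $\theta_l=0$.

Express the first two rows of $Z_T$ in an orthonormal basis adapted to the row space of $Z_0$. Then express the columns of $(Z_R,z_l)$ in an orthonormal basis that starts with $U$. Each step is an orthogonal map determined by coordinates that it leaves fixed, so it preserves Lebesgue measure and the norm. The new coordinates include $\xi$, $U^TZ_R$ and $v$, and their density satisfies Lemma 1(b).

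Consequently, the weight in (3) has mean at most $C$, and its product with $1\{1/8\le|v|\le1/4\}$ has mean at least $c$. These constants do not depend on $h,b\le1/4$. We conclude that

$$EV_g\ge c(\theta_l^{(g)})^2-Cb^2\gamma_g(T)-Ch^2,\qquad EV_g\le Cb^2\gamma_g(T)+Ch^2\ \text{ if }l\notin\mathcal N.\tag{7}$$

Take $c_0=c$ and fix $b$ so that $Cb^2\le c_0/(4d)$. Both $|V_g|$ and $EV_g^2$ are at most $C_bh^{-2\alpha}$. Bernstein's inequality and a union bound give (6), since

$$h^2+(h^{-2\alpha}\eta)^{1/2}+h^{-2\alpha}\eta\le C\delta_{t+1}^2.$$

*Case 3: $n\le q$ under (N).* Let $\mathcal F$ be generated by $(Z_0,a_1,a_2)$, and put $Z'=(y,z_l,Z_R)$. Then $U$ is $\mathcal F$-measurable, and $V_g=\omega(\xi)F$ for a function $F$ of $(\mathcal F,Z')$ bounded by $C_b$.

By Lemma 1(c), the conditional law of $\xi$ given $(\mathcal F,Z')$ is Gaussian with covariance at least $cI$. Write $f_\xi(\cdot\mid\cdot)$ for conditional densities of $\xi$. The Fourier transform of $\omega$ is the indicator of $[-1/h,1/h]^{2\alpha}$, so Fourier inversion gives

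$$\big|E\{\omega(\xi)\mid\mathcal F,Z'\}-f_\xi(0\mid\mathcal F,Z')\big|\le Ce^{-c/h^2}\le C\eta$$

when $C_0$ is large. By Bayes' formula,

$$EV_g=E\big\{f_\xi(0\mid\mathcal F)\,E(F\mid\mathcal F,\xi=0)\big\}+O(C_b\eta).$$

Conditioning on $\mathcal F$ and $\xi=0$ fixes $Z_T$, with $U^TZ_T=0$. The two rows of $U^TZ'$ are then independent draws from the Gaussian law of one observation of $(y,z_l,z_R)$ given $z_T=0$. Hence the inner expectation is nonrandom. The argument of Case 2, with $U^TZ_T=0$, shows that it satisfies the bounds in (7) without the term $h^2$. Moreover, $Ef_\xi(0\mid\mathcal F)=Ef_\xi(0\mid Z_0)\in[c,C]$.

Thus (7) holds with $C_b\eta$ in place of $Ch^2$, and we choose $b$ as before. The density of $\xi$ is bounded and $\int\omega^2=(\pi h)^{-2\alpha}$. So $|V_g|$ and $EV_g^2$ are at most $C_b\ell^\alpha$. Bernstein's inequality and a union bound give (6), since

$$\eta+(\ell^\alpha\eta)^{1/2}+\ell^\alpha\eta\le C\delta_{t+1}^2.\qquad∎$$

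### A.2 Proof of Corollary 1

Apply Theorem 1 to each single group with $L+\log G$ in place of $L$. With probability at least $1-e^{-L}$, no zero entry of any group is selected, and every unselected entry has square at most $C\lambda(L+\log G)/n$. Together with Theorem 1 for the pooled data, this gives part 1.

In part 2, conditions (A1), (A2) and (D) hold for some $K$ and all large $n$. The selection rule does not involve $K$ once $n>q$. Since $L\to\infty$, $\lambda\to\infty$ and $\lambda\delta_d^2\to0$, (5) shows that every pooled and every single-group regression selects exactly its support with probability tending to one. Least squares in a fixed correct model is $\sqrt n$-consistent. On this event, pruning replaces exactly the estimates of true zeros by zero. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Reduction to Testing

This reduction is also used for Theorem 3. It is the standard method of multiple hypotheses [19].

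Mark $M$ entries as follows. For the coefficients, mark the $M=(p-s+1)m$ entries $\beta_{jk}$ with $j\ge s$. For the graph, form $M=\lfloor m/(s+1)\rfloor$ disjoint blocks of $s+1$ responses, and mark the edge joining the first two responses in each block. In both cases, $\log(4M)\ge cL$.

We construct mixtures $P_0,\dots,P_M$ by drawing the models of the groups independently from a prior. Under $P_0$ all marked entries vanish, and under $P_i$ all but the $i$th vanish. It suffices to ensure two properties:

(i) With prior probability at least $7/8$, the model belongs to the required class and, for $i\ge1$, its $i$th marked entry is nonzero.

(ii) $\mathrm{KL}(P_i,P_0)<\frac14\log(4M)$ for all $i\ge1$.

Indeed, an estimator with error below $1/8$ throughout the class would give disjoint events $A_0,\dots,A_M$ with $P_i(A_i)\ge3/4$. Some $i\ge1$ has $P_0(A_i)\le1/(4M)$. Then $\mathrm{KL}(P_i,P_0)\ge\frac34\log(4M)-\log2\ge\frac14\log(4M)$, which contradicts (ii).

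Suppose first that $\alpha_s=0$ or $G\le C_3L$, where $C_3$ is a large constant chosen below. Then $\delta_s^2\le Cn^{-1}\max(\eta,\sqrt\eta)$. Under $P_0$, let all variables be independent standard normal. Under $P_i$, give the $i$th marked pair correlation $\pm\kappa$, with independent fair signs across groups and $\kappa^2\le1/2$. These models satisfy (A2), (D) and (N) when $K_0$ is large.

The Kullback–Leibler divergence for one group is at most $-\frac n2\log(1-\kappa^2)$ by convexity. It is also at most the chi-square divergence, which equals $\frac12\{(1-\kappa^2)^{-n}+(1+\kappa^2)^{-n}\}-1$. Hence

$$\mathrm{KL}(P_i,P_0)\le CG\min(n\kappa^2,n^2\kappa^4).$$

The choice $\kappa^2=c\min(1,\delta_s^2)$ gives (i) and (ii).

From now on, $2\le n\le s$, $\alpha=s+1-n$ and $G>C_3L$. We take $\kappa=c\delta_s$ with $c$ small, so that $\kappa$ is below any required constant.

In the priors below, each coefficient and each off-diagonal precision entry either vanishes identically or has magnitude at least $c\kappa$ with probability at least $c$ in each group. There are at most $Cm$ entries of the second kind. By Hoeffding's inequality, they all have strength at least $c\kappa^2$, except with probability $Cme^{-cG}$. This gives (i) when $C_3$ is large.

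**Lemma 3.** Let $W$ be an $n\times(s-1)$ matrix with density at most $Ce^{-|w|^2/C}$. Let $\Lambda$ be the second smallest eigenvalue of $WW^T$. Then $E\min(1,z/\Lambda)^s\le Cz^\alpha$ for $z>0$.

*Proof.* If $\Lambda\le z$, there is an $n\times2$ matrix $U$ with orthonormal columns and $\|U^TW\|_{\rm op}\le\sqrt z$. By the Cauchy–Binet formula, some $2\times2$ submatrix of $U$ has determinant at least $1/n$ in magnitude. Its inverse has operator norm at most $n$. So the corresponding two rows of $W$ lie within $n\sqrt z$ of the span of the other rows. That span has codimension at least $\alpha$, and integration gives $P(\Lambda\le z)\le Cz^\alpha$. Since $s>\alpha$, summing over dyadic ranges of $\Lambda$ proves the claim. ∎

#### A.3.2 Least Favorable Designs

Consider one group with one response. Let $X=(W,v)$ be uniform on $[-1,1]^{n\times s}$, where $v$ is one column, and let

$$y=Wa+\beta v+\sigma e.$$

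For $\vartheta=(a,\sigma^2)$, let $\rho$ be the density proportional to $(1/4-|\vartheta-(0,1)|)_+^{2s}$. Let $Q_0$ be the law of $(X,y)$ when $\beta=0$ and $\vartheta\sim\rho$ independently of $X$.

To define $Q_1$, draw $\zeta\sim N(0,I_n)$ independently of $X$. Let $\zeta_0$ and $v_0$ be the coordinates of $\zeta$ and $v$ along a unit eigenvector for the smallest eigenvalue of $WW^T$. Put

$$\beta=\kappa\zeta_0\,1\{\kappa|\zeta|\le1\}.$$

By rotational invariance, $\beta$ is independent of $X$.

The vector $\kappa(v_0\zeta-\zeta_0v)$ is orthogonal to that eigenvector. It therefore equals $Wt_1$ for some $t_1$ with $|t_1|\le C\kappa|\zeta|/\sqrt\Lambda$. Put

$$t=(t_1,-\kappa^2v_0^2),\qquad\epsilon=C\kappa(1+|\zeta|)/\sqrt\Lambda,\qquad\rho_\epsilon=(\rho-C'\epsilon^{2s})_+.$$

Since $\Lambda$ is bounded, we can choose $C$ so that $\epsilon\ge\max(|t|,\kappa|\zeta|)$. For $C'$ large, $\rho_\epsilon\equiv0$ when $\epsilon\ge1$, and

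$$|\rho_\epsilon(\vartheta-t)-\rho_\epsilon(\vartheta)|\le\rho(\vartheta)/2.\tag{8}$$

To see (8), note that its left side vanishes unless one of $\rho(\vartheta)$ and $\rho(\vartheta-t)$ exceeds $C'\epsilon^{2s}$. In that case their ratio lies in $[2/3,3/2]$, because $\rho^{1/(2s)}$ is Lipschitz and $|t|\le\epsilon$.

Draw $\vartheta'=(a',\sigma'^2)\sim\rho$ independently of $(X,\zeta)$. With probability $\rho_\epsilon(\vartheta')/\rho(\vartheta')$ set $\vartheta=\vartheta'+t$, and otherwise set $\vartheta=\vartheta'$. Let $Q_1$ be the resulting law of $(X,y)$.

Given $(X,\zeta)$, the density of $\vartheta$ is $\rho-\rho_\epsilon+\rho_\epsilon(\cdot-t)$. By (8) it lies between $\rho/2$ and $3\rho/2$. Since $\beta$ is independent of $X$, the density of $X$ given $(\beta,\vartheta)$ is within a factor $3$ of the uniform density. Thus $Q_1$ is a mixture of regression models that satisfy (A2) and (D).

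#### A.3.3 Divergence

When the shift is made, $\beta=\kappa\zeta_0$ and the conditional law of $y$ is

$$N\{Wa'+\kappa v_0\zeta,\ (\sigma'^2-\kappa^2v_0^2)I\}.$$

The average of this law over $\zeta$ is exactly $N(Wa',\sigma'^2I)$. So only the unshifted draws contribute to the divergence.

To quantify this, let $\mathcal L_{\mu,w}$ be the density of $N\{Wa'+\mu,(\sigma'^2-w)I\}$ relative to $N(Wa',\sigma'^2I)$. Compare the joint laws of $(X,\vartheta',y)$ in the two constructions, taking $\vartheta'=\vartheta$ under $Q_0$. Their likelihood ratio minus one is

$$E_\zeta\Big[\Big(1-\frac{\rho_\epsilon(\vartheta')}{\rho(\vartheta')}\Big)\big(\mathcal L_{\beta v,0}-\mathcal L_{\kappa v_0\zeta,\,\kappa^2v_0^2}\big)\Big].$$

Since $\epsilon$ is even in $\zeta$ and $\beta$ is odd, we may replace each $\mathcal L_{\mu,w}$ by $(\mathcal L_{\mu,w}+\mathcal L_{-\mu,w})/2$. For $w\le1/8$, Taylor's theorem shows that this average differs from $1$ by at most $C(|\mu|^2+w)e^{C|\mu|^2}$ in $L^2$. Also $\int(\rho-\rho_\epsilon)\le C\min(1,\epsilon)^{2s}$. Data processing, Jensen's inequality and Lemma 3 now give

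$$\begin{aligned}\chi^2(Q_1,Q_0)&\le C\kappa^4E\big\{\min(1,\epsilon)^{2s}(1+|\zeta|^4)e^{C\kappa^2|\zeta|^2}\big\}\\&\le C\kappa^4E\min(1,\kappa^2/\Lambda)^s\le C\kappa^{4+2\alpha}.\end{aligned}$$

Finally, let $W$ consist of the first $s-1$ predictors. Under $P_0$, all design entries are independent and uniform on $[-1,1]$, and each response is generated from $W$ as in $Q_0$, with its own parameters and noise. For the marked entry $(j,k)$, generate $(W,x_j,y_k)$ from $Q_1$ instead. Given this block, the remaining columns have the same law in both cases. Therefore

$$\mathrm{KL}(P_i,P_0)\le CG\kappa^{4+2\alpha}.$$

Since $\delta_s^{4+2\alpha}\le L/G$, property (ii) holds for $\kappa=c\delta_s$ with $c$ small. The error covariance is diagonal and each response uses at most $s$ predictors, so (i) follows from Section A.3.1. ∎

### A.4 Proof of Theorem 3

We keep the reduction of Section A.3.1. The priors are built from a polynomial approximation, a general strategy due to Lepski et al. [20].

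Let $(u,v,W)$ be an $n\times(s+1)$ standard Gaussian matrix, where $u$ and $v$ are columns. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to this law. Put $S=\langle u,v\rangle$, and let $\Gamma\in\mathbb R^D$ list all the other distinct entries of the Gram matrix of $(u,v,W)$.

For a large integer $N$, call a polynomial in $\Gamma$ *tame* if, as a polynomial in $\Gamma/N$, it has degree at most $CN$ and the absolute values of its coefficients sum to at most $e^{CN}$. Sums and products of boundedly many tame polynomials are tame.

#### A.4.1 Polynomial Approximation

**Lemma 4.** There are tame polynomials $F_0,F_1$ with $\|S^2-F_0-SF_1\|_2^2\le CN^{-\alpha}$.

*Proof.* Let $T_N$ be the Chebyshev polynomial of degree $N$, put $A=64s$, and define the polynomial

$$\phi(z)=\Big\{\frac{1-T_N(1-2x)}{2N^2x}\Big\}^s,\qquad x=\frac z{AN}.$$

For $x=\sin^2\varphi$, the expression in braces equals $\sin^2(N\varphi)/(N^2\sin^2\varphi)$. For $x>1$, it is at most $(4x)^N$ in magnitude. Hence $\phi(0)=1$ and

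$$0\le\phi(z)\le\min\{1,A/(Nz)\}^s\ \text{ on }[0,AN],\qquad|\phi(z)|\le e^{z/16}\ \text{ on }[0,\infty).$$

Let $z_1,\dots,z_n$ be the eigenvalues of $WW^T$, and put

$$\Phi=\sum_{I\subseteq\{1,\dots,n\},\ |I|\ge2}\ \prod_{i\in I}\phi(z_i)\prod_{i\notin I}\{1-\phi(z_i)\}.$$

If $|W|^2\le AN$, then $0\le\Phi\le C\min\{1,A/(N\Lambda)\}^s$. Otherwise $\Phi^2\le Ce^{|W|^2/8}\le Ce^{|W|^2/4-AN/8}$. By Lemma 3 and the independence of $S$ and $W$,

$$\|S^2\Phi\|_2^2\le CN^{-\alpha}.$$

It remains to write $S^2(1-\Phi)$ in the required form. Put $H=I-\phi(WW^T)$, and let $e_i(H)$ be the $i$th elementary symmetric function of its eigenvalues. Then

$$1-\Phi=e_{n-1}(H)-(n-1)e_n(H).$$

By the matrix determinant lemma, the coefficient of $xx'$ in $\det\{I+z(H+xuu^T+x'vv^T)\}$ is

$$z^2\det(I+zH)\big\{(u^TR_zu)(v^TR_zv)-(u^TR_zv)^2\big\},\qquad R_z=\sum_{j\ge0}(-zH)^j.$$

The determinant has degree at most $n$ in $z$, so the coefficients of $z^{n+1}$ and $z^{n+2}$ in this series vanish. For $i=n-1$ and $i=n$, this gives an identity $e_i(H)S^2=F+SF'$. Here $F$ and $F'$ are fixed polynomials, depending only on $n$ and $i$, in

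$$|u|^2,\quad|v|^2,\quad\operatorname{tr}H^j,\quad u^TH^ju,\quad v^TH^jv,\quad u^TH^jv\qquad(1\le j\le n).$$

Since $\phi(0)=1$, each $H^j$ is a combination of the powers $(WW^T/N)^i$ with $1\le i\le CN$. The absolute values of its coefficients sum to at most $e^{CN}$. For $i\ge1$,

$$u^T(WW^T)^iv=(W^Tu)^T(W^TW)^{i-1}(W^Tv),\qquad\operatorname{tr}(WW^T)^i=\operatorname{tr}(W^TW)^i,$$

and similarly with $(u,u)$ or $(v,v)$ in place of $(u,v)$. Thus all the listed quantities are tame polynomials in $\Gamma$. ∎

**Lemma 5.** Fix a sufficiently small constant $r>0$. There is a grid $\mathcal T\subset[0,r]^D$ of at most $(CN)^D$ points with the following property. For $i=0,1$, there are weights $w_{it}$ such that

$$\Big\|F_i-\sum_{t\in\mathcal T}w_{it}e^{t\cdot\Gamma}\Big\|_4\le e^{-N},\qquad\sum_t|w_{it}|\le e^{C_rN}.$$

*Proof.* Let the integer $J\in[N,CN]$ bound both degrees. In multi-index notation, $F_i=\sum_{|a|\le J}f_a\Gamma^a/a!$. Since $a!/N^{|a|}\le(J/N)^J$, tameness gives $\sum|f_a|\le e^{CN}$.

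Take $\mathcal T=\{0,r/(2J),\dots,r\}^D$. Let $I_a$ be the functional that returns the coefficient of $t^a$ in the tensor Lagrange interpolant on $\mathcal T$. It is a combination of point evaluations whose absolute weights sum to at most

$$r^{-|a|}\Big\{\sum_{j=0}^{2J}\frac{2^{2J}(2J)^{2J}}{j!\,(2J-j)!}\Big\}^D\le r^{-J}(4e)^{2DJ}.$$

Applied to the Taylor polynomial of $t\mapsto e^{t\cdot\Gamma}$ of degree $2J$, it returns exactly $\Gamma^a/a!$.

The entries of $\Gamma$ are sub-exponential, so $\|(t\cdot\Gamma)^j\|_4\le(Cr)^jj!$ on the grid. The Taylor remainder therefore has $L^4$ norm at most $2(Cr)^{2J+1}$. It follows that $\sum_af_aI_a(e^{t\cdot\Gamma})$ approximates $F_i$ within $(C'r)^J$, where $C'$ does not depend on $r$. Choose $r\le1/(eC')$. ∎

#### A.4.2 Least Favorable Priors

Fix $r$, and take $N=\lfloor\log(1/\kappa)/(2C_r)\rfloor$, so that $e^{C_rN}\le\kappa^{-1/2}$. Define

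$$f_0=\cosh(\kappa S)-1-\frac{\kappa^2}2\sum_tw_{0t}e^{t\cdot\Gamma}+\frac\kappa2\sum_t|w_{1t}|\,e^{t\cdot\Gamma}\big(e^{-\kappa\,\mathrm{sign}(w_{1t})S}-1\big).$$

Taylor's theorem in $\kappa$ and Lemma 5 give

$$\Big\|f_0-\frac{\kappa^2}2(S^2-F_0-SF_1)\Big\|_2\le C(\kappa^4+\kappa^2e^{-N}+\kappa^{5/2}).$$

By Lemma 4, the centered function $f=f_0-Ef_0$ satisfies $\|f\|_2^2\le C\kappa^4N^{-\alpha}$.

Up to a normalizing factor in $[1/2,2]$, each $e^{t\cdot\Gamma+zS}$ with $z\in\{0,\pm\kappa\}$ is the likelihood ratio of $n$ i.i.d. centered Gaussian rows. Their precision matrix is within $C(r+\kappa)$ of $I$ and has $(u,v)$ entry $-z$. Call the models with $z=0$ the *grid models*.

Thus $f$ is a combination of likelihood ratios under a finitely supported signed measure $\mu$ of total mass zero. From the formula for $f_0$, this measure has three properties:

- Its negative part is carried by the grid models.
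- Its mass at $I$ is at least $-2$, and its remaining negative mass is at most $C\kappa^{1/2}$.
- It gives mass at least $1/4$ to each of the two models with $t=0$ and $z=\pm\kappa$.

In a grid model, $u$ and $v$ are independent given $W$. Such a model is described by the row covariance of $W$ and by a pair $(a,\sigma^2)$ for each of the regressions of $u$ and $v$ on $W$.

Let $\nu_0$ put mass $1/2$ on the identity covariance for $W$ and spread mass $1/2$ uniformly over the covariances of $W$ in the grid models. Let $\nu$ put mass $1/3$ on $(0,1)$, put mass $1/3$ on $(r\mathbf 1,1)$, and spread mass $1/3$ uniformly over the regression pairs in the grid models. Define

$$\pi_0=\nu_0\otimes\nu\otimes\nu,\qquad\pi_1=\pi_0+\mu/36.$$

The prior $\pi_0$ gives mass at least $1/18$ to $I$ and at least $cN^{-3D}$ to every grid model. Hence $\pi_1$ is a probability measure when $\kappa$ is small.

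Let $Q_0$ and $Q_1$ be the corresponding mixtures. The density of $Q_0$ is at least $1/18$ times the standard Gaussian density, so

$$\mathrm{KL}(Q_1,Q_0)\le\chi^2(Q_1,Q_0)\le C\|f\|_2^2\le C\kappa^4\{\log(1/\kappa)\}^{-\alpha}.\tag{9}$$

Both priors give mass at least $c$ to the model in which $W$ has identity covariance and both regression pairs equal $(r\mathbf 1,1)$. In that model, every regression coefficient on $W$, and every off-diagonal precision entry other than $(u,v)$, has magnitude at least $c$. Under $\pi_1$, the $(u,v)$ precision entry and the coefficient of $u$ in the regression of $v$ on $(u,W)$ have magnitude $\kappa$ with probability at least $c$. These are the facts needed for property (i).

#### A.4.3 The Two Supports

For part 1, let $W$ consist of the first $s-1$ predictors. Under $P_0$, draw its covariance from $\nu_0$. Generate every other predictor and every response from $W$ with its own independent pair from $\nu$ and its own noise. For the marked entry $(j,k)$, generate $(x_j,y_k,W)$ from $\pi_1$ instead. Given this block, the other columns have the same law as under $P_0$.

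The error covariance is diagonal and each response uses at most $s$ predictors. Every covariance submatrix of order at most $q$ is within $C(r+\kappa)$ of the identity, so (A2) and (N) hold.

For part 2, take $\mathbf B^{(g)}=0$ and standard normal predictors. Under $P_0$, generate the $M$ blocks of responses independently from $\pi_0$, and let any leftover responses be independent standard normal. Under $P_i$, use $\pi_1$ for block $i$. The common graph has degree at most $s$, and (A2) and (N) again hold.

In both constructions, (9) gives

$$\mathrm{KL}(P_i,P_0)\le CG\kappa^4\{\log(1/\kappa)\}^{-\alpha}.$$

Since $G>C_3L$ with $C_3$ large, we have $\delta_s^4\le\ell^\alpha L/G$ and $\log(1/\kappa)\ge\log(1/\delta_s)\ge\ell/8$. Taking $\kappa=c\delta_s$ with $c$ small gives property (ii) and completes the proof. ∎
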